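# A Riemann mapping theorem for graph domains in every dimension and the method of mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which shapes the method of mappings can reach when a scalar boundary control is extended by a linear elliptic system. For a flat reference boundary in $\mathbb R^d$ we show that the harmonic extension with a suitable slip condition reaches every periodic continuous graph, by exactly one control and without folding. The admissible controls form a convex set, and no smallness is required. Without periodicity, every Lipschitz graph domain is the diffeomorphic image of the half-space under a solution of the generalized Cauchy–Riemann equations. This extends the Riemann mapping theorem for such domains to all dimensions. For linear elasticity with normal loads on a half-space we obtain a dichotomy. All periodic graphs are reached if $d=2$ and $\lambda\le0$, and only a nowhere dense set of them is reached otherwise.

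## 1. Introduction

The method of mappings [17] turns a shape optimization problem into a control problem on a fixed domain $\Omega\subset\mathbb R^d$. A control $c$ on the design boundary $\Gamma$ is extended to a displacement $w=S(c)$, usually by a linear elliptic system. The shape is the image of $\Omega$ under $\tau=\mathrm{id}+w$, and the method breaks down when $\tau$ folds. Remedies include tuned stiffness parameters [21], nearly conformal extensions in the plane [9], nonlinear extensions [19] and Lipschitz descent directions [5].

Haubner, Siebenborn and Ulbrich [7] isolate two requirements on $S$: admissible controls should give diffeomorphisms, and different controls should give different shapes. They verify both for small displacements in normal direction (strategy S1). They also propose two strategies, S2 and S3, based on the Lamé system with $\lambda=0$, for which the second requirement is left open. In their computations the smallness constraint is dropped. Nevertheless S2 and S3, which let boundary points slide, approximate optimal shapes with kinks without any tuning. This raises the question whether one linear elliptic extension, fixed in advance, can parametrize a large class of nonsmooth shapes bijectively and without folding.

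In the plane, the Riemann mapping theorem and the theory of harmonic mappings [1, 6] provide such parametrizations. For $d\ge3$, conformal maps are Möbius transformations. Moreover, the harmonic extension of a homeomorphism of the sphere need not be a diffeomorphism [16] or even injective [13]. Invertibility theorems are available for pluriharmonic maps [10], and gradient maps with prescribed image have been constructed for uniformly convex targets [2, 8]. Gradients of harmonic functions were proposed as a substitute for conformal maps in the school of Lavrent'ev [14, 23]. We are not aware of a mapping theorem for them onto arbitrary Lipschitz graph domains. Such domains can of course be flattened by a vertical shear, but the shear is only as regular as the graph. Its smoothed versions [12] contain a parameter that has to be adapted to the shape.

We consider a flat layer or a half-space with coordinates $(x,t)$ and $\Gamma=\{t=0\}$. The displacement $w=(w',w_d)$ is harmonic and satisfies

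$$
w_d=c,\qquad \kappa\,\partial_tw'+\nabla_xw_d=0\qquad\text{on }\Gamma .\tag{1.1}
$$

For $\kappa=1$ the second condition says that the shear strain vanishes, as it does for S2. The correct weight turns out to be $\kappa\le1/(d-1)$. We prove the following results.

- A convex set of controls is in one-to-one correspondence with all periodic continuous graphs, and no transformation folds (Theorem 2.1). In a layer of finite height the graph has to keep a distance, proportional to $\kappa$, from the opposite wall.
- Every Lipschitz graph domain in $\mathbb R^d$ is the image of the half-space under a diffeomorphism $(\nabla_xv,-\partial_tv)$ with $v$ harmonic (Theorem 3.1). Up to the last sign this is a conjugate harmonic system in the sense of Stein and Weiss [22]. For $d=2$ it is a conformal map.
- On the half-space, S2 and S3 have the uniqueness property asked for in [7]. For $d=2$, the value $\lambda=0$ is the largest one for which they reach all graphs. For $d\ge3$ they fail for an open and dense set of graphs, whatever the Lamé parameters (Theorem 4.3).

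The main observation is that a potential of the tangential motion is automatically convex as soon as the deformed boundary lies in a graph. Its proof adapts Korevaar's concavity maximum principle [11] to a nonlocal equation. Lemma 2.5 uses the constant rank idea of [3], and the normalization in Section 3 is in the spirit of [4]. On the half-space, (1.1) makes $w'|_\Gamma$ a multiple of the Riesz transform of $c$. Surfaces parametrized in this way appear in oceanography as choppy waves [18].

Section 2 treats periodic shapes, and Section 3 removes the periodicity. Section 4 applies the results to the optimal control problem and to the strategies of [7].

## 2. Controls and Shapes on a Flat Layer

Let $d=n+1\ge2$, $0<h\le\infty$, $\Omega=\mathbb R^n\times(0,h)$ and $\Gamma=\mathbb R^n\times\{0\}$, with the convention $1/\infty=0$. The operators $\nabla,\nabla^2,\Delta$ act on $x\in\mathbb R^n$, whereas $D$ acts on $(x,t)$. Let $\mathcal L\subset\mathbb R^n$ be a lattice and $\mathbb T=\mathbb R^n/\mathcal L$. A bar over a function denotes its mean over $\mathbb T$. The shapes are

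$$
\Omega_\phi=\{(y,s):\ \phi(y)<s<h\}.
$$

We look for a linear operator $S$ and a set $D_{\rm ad}$ with the following properties.

- **A1** For $c\in D_{\rm ad}$, the map $\tau_c=\mathrm{id}+S(c)$ is a homeomorphism of $\overline\Omega$ onto its image and a diffeomorphism in $\Omega$.
- **A2** Different controls in $D_{\rm ad}$ give different shapes.
- **A3** Every admissible shape is given by a control in $D_{\rm ad}$.

The first two are the requirements of [7], except that A1 does not ask for differentiability on $\Gamma$, which would exclude kinks.

### 2.1. On the definition of $S$ and $D_{\rm ad}$

For $g\in C(\mathbb T)$, the bounded harmonic extension with vanishing normal derivative at $t=h$ is $P_t*g$. The kernel $P_t$ on $\mathbb R^n$ has the symbol $\cosh((h-t)|\xi|)/\cosh(h|\xi|)$. It is positive and has integral one. For $h=\infty$ it is the Poisson kernel, and otherwise it differs from that kernel by a uniformly bounded function. Hence there is $T\in(0,h)$ with

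$$
P_t(z)\ge C^{-1}t^{-n}\qquad\text{for }|z|\le4t,\ 0<t\le T.\tag{2.1}
$$

For $h=\infty$ this holds for all $t>0$.

The Dirichlet-to-Neumann operator $\Lambda g=-\partial_t(P_t*g)|_{t=0}$ has the symbol $|\xi|\tanh(h|\xi|)$. If $g\in C^1(\mathbb T)$ and $\Lambda g$ is continuous, then the extension belongs to $C^1(\overline\Omega)$, since its $t$-derivative solves a Dirichlet problem with continuous data. For such $g$, Hopf's lemma gives

$$
\Lambda g(x_0)<0\quad\text{if $g$ is nonconstant and attains its minimum at }x_0.\tag{2.2}
$$

Fix $\kappa>0$. For a control $c$, let $\psi_0$ be the solution of $\kappa\Lambda\psi_0=c-\bar c$ with mean zero, and let $\psi(\cdot,t)=P_t*\psi_0$. The control space is

$$
X=\{c\in C(\mathbb T):\ \psi_0\in C^1(\mathbb T)\},\qquad\|c\|_X=\|c\|_\infty+\|\nabla\psi_0\|_\infty .
$$

It contains all Hölder continuous functions. We set

$$
S(c)=\big(\nabla\psi,\ \bar c\,(1-t/h)-\kappa\psi_t\big).\tag{2.3}
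$$

This field is harmonic, satisfies (1.1), and is tangential at the wall $t=h$. Computing it takes one Dirichlet problem for $w_d$ and one Neumann problem for $w'$.

For $\kappa\le1/n$, put $\ell=h(1-n\kappa)$ if $h<\infty$ and $\ell=\infty$ if $h=\infty$. Define

$$
\mathcal O_{\rm ad}=\{\phi\in C(\mathbb T):\phi\le\ell\},\qquad
D_{\rm ad}=\{c\in X:\ c\le\ell,\ \tfrac12|x|^2+\psi_0\text{ is strictly convex}\}.
$$

The set $D_{\rm ad}$ is convex.

**Theorem 2.1.** *Let $d\ge2$ and $0<\kappa\le1/(d-1)$. Then A1–A3 hold. More precisely:*

1. *For each $c\in D_{\rm ad}$ there is $\phi\in\mathcal O_{\rm ad}$ such that $\tau_c$ is a homeomorphism of $\overline\Omega$ onto $\overline{\Omega_\phi}$ and a real-analytic diffeomorphism of $\Omega$ onto $\Omega_\phi$.*
2. *The map $c\mapsto\phi$ is a homeomorphism of $D_{\rm ad}$ onto $\mathcal O_{\rm ad}$. No other control in $X$ maps $\Gamma$ into the graph of $\phi$.*
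3. *If $\phi$ is smooth, then $c$ is smooth and $\tau_c$ is a smooth diffeomorphism of the closures.*
4. *There is a positive function $p$, depending only on $h$ and $\mathcal L$, such that $\det D\tau_c(x,t)\ge n\kappa\,p(t)^d$ in $\Omega$ for all $c\in D_{\rm ad}$.*

### 2.2. On the convexity of the potential

For later use, the lemmas of this section allow any $\kappa>0$ and any symmetric positive definite $n\times n$ matrix $Q$. We write

$$
u=\tfrac12x^\top Qx+\psi,\qquad u_0=u(\cdot,0),\qquad M=\nabla^2u,\qquad \tau_c=(Qx,t)+S(c).
$$

Theorem 2.1 concerns $Q=I$. Since $\tau_c(x,0)=(\nabla u_0(x),c(x))$, the set $\tau_c(\Gamma)$ lies in the graph of $\phi$ if and only if

$$
c=\phi(\nabla u_0),\qquad\text{that is,}\qquad\kappa\Lambda\psi_0+\bar c=\phi(Qx+\nabla\psi_0).\tag{2.4}
$$

**Lemma 2.2.** *Let $\varepsilon\ge0$ and let $H:\mathbb R^n\to\mathbb R$ be any function. Let $\psi_0\in C^1(\mathbb T)$ with $\Lambda\psi_0$ continuous, and assume $\psi_0\in C^2(\mathbb T)$ if $\varepsilon>0$. If*

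$$
-\varepsilon\Delta\psi_0+\Lambda\psi_0=H(\nabla u_0),
$$

*then $u_0$ is strictly convex.*

*Proof.* Consider

$$
W(x,z)=u_0(x+z)+u_0(x-z)-2u_0(x)=z^\top Qz+\psi_0(x+z)+\psi_0(x-z)-2\psi_0(x).
$$

We have to show that $W>0$ for $z\ne0$. The function $W$ is periodic in $x$, coercive in $z$, and zero for $z=0$. If the claim fails, $W$ therefore attains a nonpositive global minimum at a point $(x_0,z)$ with $z\neq0$. The conditions $\nabla_xW=\nabla_zW=0$ give

$$
\nabla u_0(x_0+z)=\nabla u_0(x_0-z)=\nabla u_0(x_0).
$$

Thus $H(\nabla u_0)$ has the same value at the three points, and $g=W(\cdot,z)$ satisfies $(-\varepsilon\Delta g+\Lambda g)(x_0)=0$.

On the other hand, $g$ is nonconstant, because $g(x_0)\le0<z^\top Qz=\bar g$. At its minimum we have $-\varepsilon\Delta g\le0$, and $\Lambda g<0$ by (2.2). This is a contradiction. ∎

We use the following estimate for convex $f\in C^1(\mathbb R^n)$, in which $\Delta f$ is a nonnegative measure:

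$$
\operatorname{osc}_{B_r(x)}\nabla f\le C_n\,r^{1-n}\int_{B_{4r}(x)}\Delta f.\tag{2.5}
$$

To see it, subtract the tangent plane at $x$, so that $f\ge f(x)=0$. The mean $m(\rho)$ of $f$ over $\partial B_\rho(x)$ is convex and vanishes at $0$. Hence $m(\rho)\le\rho m'(\rho)=C\rho^{2-n}\int_{B_\rho(x)}\Delta f$. Subharmonicity gives $f\le Cm(4r)$ in $B_{2r}(x)$, and convexity then gives $|\nabla f|\le Cm(4r)/r$ in $B_r(x)$.

**Lemma 2.3.** *Let $\psi_0\in C^1(\mathbb T)$ have mean zero. Assume that $u_0$ is convex and that $\Lambda\psi_0$ is continuous with $\Lambda\psi_0\ge-A$. Then*

$$
|\nabla\psi_0\cdot k|\le\tfrac12k^\top Qk\quad(k\in\mathcal L),\qquad
\operatorname{osc}_{B_r(x)}\nabla u_0\le\frac{C}{\log(T/r)}\quad(0<r<T).\tag{2.6}
$$

*The constant depends only on $n,h,A$ and, locally uniformly, on $Q$ and $\mathcal L$. In particular, these functions $\psi_0$ form a precompact subset of $C^1(\mathbb T)$.*

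*Proof.* The first bound follows from $u_0(x\pm k)\ge u_0(x)\pm\nabla u_0(x)\cdot k$ and periodicity. It implies bounds for $\psi_0$ and for $\psi_t(\cdot,T)$. Since $\operatorname{tr}M=P_t*\Delta u_0$, (2.1) and (2.5) give

$$
\operatorname{osc}_{B_t(x)}\nabla u_0\le C\,t\operatorname{tr}M(x,t)\qquad(0<t\le T).\tag{2.7}
$$

Harmonicity of $\psi$ means $\operatorname{tr}M=\operatorname{tr}Q-\psi_{tt}$. Therefore

$$
\log(T/r)\operatorname{osc}_{B_r(x)}\nabla u_0\le C\int_0^T\operatorname{tr}M(x,t)\,dt=C\big(T\operatorname{tr}Q-\psi_t(x,T)-\Lambda\psi_0(x)\big),
$$

and the right-hand side is bounded above as claimed. ∎

### 2.3. Solution of the boundary equation

Let $X_+$ be the set of $c\in X$ for which $u_0$ is strictly convex.

**Lemma 2.4.** *For every continuous $Q\mathcal L$-periodic function $\phi$, equation (2.4) has exactly one solution $c\in X$. The map $\phi\mapsto c$ is a homeomorphism from the space of these functions, with the maximum norm, onto $X_+$.*

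*Proof. Existence.* For $0<\varepsilon\le1$, choose smooth periodic $\phi_\varepsilon$ that are uniformly bounded and converge uniformly to $\phi$. Let $\Pi$ subtract the mean. On the functions in $C^1(\mathbb T)$ with mean zero, consider

$$
g\mapsto\kappa^{-1}(-\varepsilon\Delta+\Lambda)^{-1}\,\Pi\,\phi_\varepsilon(Qx+\nabla g).
$$

This map is continuous, and its range is bounded in $W^{2,q}$ for every $q<\infty$. By Schauder's theorem it has a fixed point $\psi_0^\varepsilon$. The right-hand side of the equation for $\psi_0^\varepsilon$ is Hölder continuous, so $\psi_0^\varepsilon\in C^2$.

By Lemma 2.2, $u_0^\varepsilon$ is convex. Hence $\Delta\psi_0^\varepsilon\ge-\operatorname{tr}Q$, and

$$
\Lambda\psi_0^\varepsilon\ge-\operatorname{tr}Q-2\kappa^{-1}\|\phi_\varepsilon\|_\infty .
$$

By Lemma 2.3, $\psi_0^\varepsilon\to\psi_0$ in $C^1$ along a sequence $\varepsilon\to0$. The limit satisfies $\kappa\Lambda\psi_0=\Pi\,\phi(\nabla u_0)$ in distributions. Thus $c=\phi(\nabla u_0)$ belongs to $X$ and solves (2.4). Lemma 2.2 with $\varepsilon=0$ shows that $c\in X_+$.

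*Uniqueness.* Let $c_1,c_2$ be solutions, and let $g$ be the difference of their potentials $\psi_0$. At a critical point of $g$, (2.4) gives $c_1=c_2$, and hence $\kappa\Lambda g=\bar c_2-\bar c_1$. If $g$ were nonconstant, (2.2) applied to $g$ and to $-g$ would make this number both negative and positive. So $g=0$, and $c_1=c_2$ by (2.4).

*Surjectivity.* For $c\in X_+$, the function $u_0$ is $C^1$, strictly convex and of quadratic growth. Therefore $\nabla u_0$ is a homeomorphism of $\mathbb R^n$, and $c$ solves (2.4) with $\phi=c\circ(\nabla u_0)^{-1}$.

*Continuity.* If $\phi_j\to\phi$, then Lemma 2.3 and uniqueness give $c_j\to c$ in $X$. Conversely, if $c_j\to c$ in $X_+$, then

$$
\|\phi_j-\phi\|_\infty=\|c_j-\phi(\nabla u_0^j)\|_\infty\le\|c_j-c\|_\infty+\|\phi(\nabla u_0)-\phi(\nabla u_0^j)\|_\infty\to0.\qquad∎
$$

**Lemma 2.5.** *If $\phi$ is smooth, then $\psi\in C^\infty(\overline\Omega)$ and $M$ is positive definite on $\Gamma$.*

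*Proof.* For $z\in\mathbb R^n$, the difference $g=\psi_0(\cdot+z)-\psi_0$ satisfies

$$
\kappa\Lambda g-\beta\cdot\nabla g=\beta\cdot Qz,\qquad
\beta(x)=\int_0^1\nabla\phi\big((1-\sigma)\nabla u_0(x)+\sigma\nabla u_0(x+z)\big)\,d\sigma .
$$

The fields $\beta$ are bounded and equicontinuous, uniformly in $z$, and the principal symbol $\kappa|\xi|-i\beta\cdot\xi$ is elliptic. Mikhlin's theorem and freezing of coefficients give

$$
\|\nabla g\|_{L^q}\le C_q\big(|z|+\|g\|_{L^q}\big)\le C_q'|z|,\qquad1<q<\infty.
$$

Thus $\psi_0\in W^{2,q}$ for all $q<\infty$, and so $\psi_0\in C^{1,1/2}$. If $\psi_0\in C^{k,1/2}$, then $\beta$ is bounded in $C^{k-1,1/2}$. The Schauder estimate for the same equation gives $\|g\|_{C^{k,1/2}}\le C|z|$, whence $\psi_0\in C^{k+1,1/2}$. Therefore $\psi$ is smooth.

Suppose that $g=e^\top\nabla^2u_0\,e\ge0$ vanishes at $x_0$ for some $e\ne0$. Then $\nabla^2u_0(x_0)e=0$ and $\nabla g(x_0)=0$. Differentiating (2.4) twice in the direction $e$ yields

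$$
\kappa\Lambda g=(\nabla^2u_0\,e)^\top\nabla^2\phi\,(\nabla^2u_0\,e)+\nabla\phi\cdot\nabla g=0\qquad\text{at }x_0 .
$$

Since $\bar g=e^\top Qe>0$, this contradicts (2.2). ∎

### 2.4. Invertibility in the interior

**Lemma 2.6.** *Let $c\in X_+$ correspond to $\phi$, and assume $a:=1-\kappa\operatorname{tr}Q-\bar c/h\ge0$. Then $\tau_c$ is a homeomorphism of $\overline\Omega$ onto $\overline{\Omega_\phi}$, and*

$$
\det D\tau_c\ge\kappa\det M\operatorname{tr}M>0\qquad\text{in }\Omega.\tag{2.8}
$$

*Proof.* The periodic matrix-valued measure $\nabla^2u_0$ is positive semidefinite and has mean $Q$. Hence, for $t>0$,

$$
M=P_t*\nabla^2u_0\ge p(t)\,Q,\qquad p(t)=|\mathbb T|\min_z\sum_{k\in\mathcal L}P_t(z+k)>0.\tag{2.9}
$$

So $u(\cdot,t)$ is strictly convex with quadratic growth for every $t$, including $t=0$. The equation $\nabla u(x,t)=y$ has a unique solution $x(y,t)$, which is continuous in $(y,t)$ and smooth for $t>0$.

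With $b=\nabla\psi_t$ and $\psi_{tt}=\operatorname{tr}Q-\operatorname{tr}M$ we obtain

$$
D\tau_c=\begin{pmatrix}M&b\\-\kappa b^\top&a+\kappa\operatorname{tr}M\end{pmatrix}.
$$

Write $\tau_c(x(y,t),t)=(y,s(y,t))$. Since $\partial_tx=-M^{-1}b$,

$$
\partial_ts=a+\kappa\operatorname{tr}M+\kappa\,b^\top M^{-1}b>0,\qquad\det D\tau_c=\det M\;\partial_ts.\tag{2.10}
$$

Moreover, $s(y,0)=\phi(y)$ and $s(y,t)\to h$ as $t\to h$. Thus $\tau_c$ is the composition of the homeomorphisms $(x,t)\mapsto(\nabla u(x,t),t)$ and $(y,t)\mapsto(y,s(y,t))$. ∎

*Proof of Theorem 2.1.* The functions $c$ and $\phi$ in Lemma 2.4 have the same range. Hence that homeomorphism restricts to one between $\mathcal O_{\rm ad}$ and $D_{\rm ad}$. For $c\le\ell$ we have $a\ge0$, so Lemma 2.6 applies. This proves 1 and 2. Assertion 3 follows from Lemma 2.5 and (2.8), and assertion 4 from (2.8) and (2.9). ∎

The same operator also reaches shapes with vertical walls and cracks.

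**Corollary 2.7.** *Let $\kappa\le1/n$, and let $\phi\le\ell$ be periodic, bounded and upper semicontinuous. Then there is $c\in L^\infty(\mathbb T)$ such that $\mathrm{id}+S(c)$ is a diffeomorphism of $\Omega$ onto $\Omega_\phi$.*

*Proof.* Choose $\phi_j\in\mathcal O_{\rm ad}$ decreasing to $\phi$. By Lemma 2.3, along a subsequence, $c_j\to c$ weakly-$*$ and $\psi_0^j\to\psi_0$ in $C^1$. Formulas (2.9) and (2.10) hold for the limit. Thus $s(y,\cdot)=\lim_j s_j(y,\cdot)\ge\phi(y)$ increases strictly to $h$.

Along a sequence $t\to0$, the points $x(y,t)$ converge to some $x_0$ with $\nabla u_0(x_0)=y$. For each $k$ we have $c_j\le\phi_k(\nabla u_0^j)$ when $j\ge k$, so $c\le\phi_k(\nabla u_0)$ almost everywhere. The maximum principle for $w_d$ gives $s(y,0^+)\le\phi_k(y)$. Hence $s(y,0^+)=\phi(y)$. ∎

**Remark 2.8.** By uniqueness, $\tau_c$ inherits the reflection symmetries of $\phi$. Theorem 2.1 therefore also holds in a rectangular box with sliding side walls.

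## 3. Lipschitz Graphs without Periodicity

In this section $h=\infty$, so that $\Omega$ is the half-space.

**Theorem 3.1.** *Let $\phi:\mathbb R^n\to\mathbb R$ be Lipschitz continuous and $Y\in\Omega_\phi$. There is $v\in C^1(\overline\Omega)$, harmonic in $\Omega$, such that*

$$
F=(\nabla v,\,-v_t)
$$

*is a homeomorphism of $\overline\Omega$ onto $\overline{\Omega_\phi}$ and a real-analytic diffeomorphism of $\Omega$ onto $\Omega_\phi$. Moreover, $F(0,1)=Y$ and $\nabla^2v(0,1)=mI$ with $m>0$.*

We approximate $\phi$ by periodic functions. For $n\ge2$ the corresponding maps might collapse in some horizontal direction, and we choose $Q$ so as to prevent this.

### 3.1. Estimates independent of the period

Let $\mathcal G_L$ be the closure, under locally uniform convergence on $\overline\Omega$, of the harmonic functions $g\in C^\infty(\overline\Omega)$ that satisfy $g_t+\beta\cdot\nabla g=0$ on $\Gamma$ for some field $\beta$ with $|\beta|\le L$. This class is invariant under horizontal translations and under $g\mapsto a_0+a_1g$. We write $B_R^+$ for half-balls with a common center on $\Gamma$, which is the origin unless stated otherwise.

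**Lemma 3.2** (Harnack and Hölder estimates for oblique problems). *There are $K,C>1$ and $\theta\in(0,1)$, depending only on $n$ and $L$, such that every $g\in\mathcal G_L$ satisfies*

$$
\sup_{B_R^+}g\le C\inf_{B_R^+}g\quad\text{if }g\ge0\text{ in }B_{KR}^+,\qquad\quad
\operatorname{osc}_{B_r^+}g\le C(r/R)^\theta\operatorname{osc}_{B_R^+}g\quad\text{if }r\le R .
$$

*Proof.* For smooth $g$ see [15], where no continuity of $\beta$ is assumed. Both estimates pass to locally uniform limits, the first after adding a small constant. ∎

Let $\phi$ be smooth, $L$-Lipschitz and periodic with respect to a lattice $\mathcal L_\phi$. For $Q$ positive definite with $\operatorname{tr}Q=1$, apply Lemmas 2.4–2.6 with $\kappa=1$ and $\mathcal L=Q^{-1}\mathcal L_\phi$. Then $a=0$, and

$$
v_Q=\tfrac12x^\top Qx-\tfrac12t^2-\bar c\,t+\psi
$$

is harmonic and smooth on $\overline\Omega$. The map $F_Q=(\nabla v_Q,-\partial_tv_Q)=\tau_c$ is a diffeomorphism onto $\Omega_\phi$.

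We call $v$ an *$L$-solution* if $v(x,t)=\rho^{-1}v_Q(x_0+\rho x,\rho t)$ for some such $\phi$ and $Q$, some $x_0$ and some $\rho>0$. The associated map $F$ has the same image as $F_Q$. We again write $M=\nabla^2v$. Differentiating the boundary condition $-v_t=\phi(\nabla v)$ shows that $\partial_ev\in\mathcal G_L$ for every $e\in\mathbb R^n$.

**Lemma 3.3.** *Every $L$-solution satisfies*

$$
|DF(x,t)|\le C(n,L,R)\,\operatorname{tr}M(0,1)\;t^{\theta-1}\qquad\text{in }B_R^+ .\tag{3.1}
$$

*In particular,*

$$
\operatorname{dist}(F(0,1),\partial\Omega_\phi)\le C(n,L)\operatorname{tr}M(0,1).\tag{3.2}
$$

*Proof.* Let $m_0=\operatorname{tr}M(0,1)$ and $R\ge1$. Constants may depend on $n,L,R$. The function $\operatorname{tr}M$ is positive and harmonic. For $0\le t\le R$, the Poisson formula and the interior Harnack inequality give

$$
\int_{B_{4R}}\operatorname{tr}M(x,t)\,dx\le C\operatorname{tr}M(0,t+1)\le Cm_0 .
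$$

By (2.5), $\operatorname{osc}_{B_R}\nabla v(\cdot,t)\le Cm_0$ for each such $t$. The boundary condition then gives $\operatorname{osc}_{B_R}v_t(\cdot,0)\le Cm_0$.

To compare different heights, take $\chi\in C_c^\infty(B_1)$ with integral one and set $\zeta(t)=\int\chi\,\nabla v(\cdot,t)$. Integration by parts yields

$$
\zeta'(0)=-\int v_t(\cdot,0)\,\nabla\chi,\qquad\zeta''(t)=\int\operatorname{tr}M(\cdot,t)\,\nabla\chi .
$$

Both are bounded by $Cm_0$. Hence the oscillation of $\nabla v$ on $B_R\times[0,R]$ is at most $Cm_0$.

We use this with a larger $R$. Lemma 3.2 on half-balls centered at $(x,0)$ and the interior gradient estimate give $|D\nabla v(x,t)|\le Cm_0t^{\theta-1}$. The remaining entry of $DF$ is $-v_{tt}=\operatorname{tr}M$, so (3.1) follows. Integrating it from $(0,0)$ to $(0,1)$ gives (3.2). ∎

### 3.2. On the choice of $Q$

**Lemma 3.4.** *Let $\phi$ be smooth, periodic and $L$-Lipschitz, let $Y\in\Omega_\phi$, and let $\delta=\operatorname{dist}(Y,\partial\Omega_\phi)$. There is an $L$-solution for $\phi$ with*

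$$
F(0,1)=Y,\qquad M(0,1)=mI,\qquad C^{-1}\delta\le m\le C\delta,\qquad C=C(n,L).
$$

*Proof.* Set

$$
(x_Q,t_Q)=F_Q^{-1}(Y),\qquad M_Q=t_Q\nabla^2v_Q(x_Q,t_Q),\qquad\Theta(Q)=M_Q/\operatorname{tr}M_Q.
$$

Rescaling $v_Q$ with $x_0=x_Q$ and $\rho=t_Q$ gives an $L$-solution with $F(0,1)=Y$ and $M(0,1)=M_Q$. By (3.2),

$$
\operatorname{tr}M_Q\ge\delta/C .\tag{3.3}
$$

We claim that $\Theta(Q)=I/n$ for some $Q$. This is trivial for $n=1$, so let $n\ge2$.

The bounds (2.6) are locally uniform in $Q$. If $Q_k\to Q$, a subsequence of the potentials $\psi_0$ therefore converges boundedly and in $C^1_{\rm loc}$. The limit is $Q^{-1}\mathcal L_\phi$-periodic and solves (2.4). By uniqueness, $F_{Q_k}\to F_Q$ locally uniformly in $\Omega$, with all derivatives. The inverse function theorem shows that $\Theta$ is continuous.

Let $\varepsilon$ be the smallest eigenvalue of $Q$, with unit eigenvector $e$. Constants $C'$ may depend on $\phi$ and $Y$, but not on $Q$. The first bound in (2.6) with $k=Q^{-1}k'$ gives

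$$
|Q^{-1}\nabla\psi_0\cdot k'|\le|k'|^2/(2\varepsilon),\qquad k'\in\mathcal L_\phi.
$$

Hence $|Q^{-1}\nabla\psi_0|\le C'/\varepsilon$, and so $|\partial_e\psi|\le C'$. It follows that $\partial_ev_Q=\varepsilon\,x\cdot e+\partial_e\psi$ has oscillation at most $C'$ on the half-ball of radius $1/\varepsilon$ about $(x_Q,0)$.

The last component of $F_Q$ is $t+P_t*c\ge t+\min\phi$, so $t_Q\le C'$. For small $\varepsilon$, Lemma 3.2 and the interior gradient estimate give

$$
e^\top M_Qe\le C\operatorname{osc}_{B^+_{2t_Q}(x_Q,0)}\partial_ev_Q\le C'\varepsilon^\theta .
$$

By (3.3), also $e^\top\Theta(Q)e\le C'\varepsilon^\theta$.

Fix $\varepsilon$ so small that $\varepsilon$ and this bound are both less than $1/n$. The compact convex set $\{Q\ge\varepsilon I,\ \operatorname{tr}Q=1\}$ contains $I/n$ in its relative interior. For $Q$ on its relative boundary, both $e^\top Qe$ and $e^\top\Theta(Q)e$ are less than $1/n$. So the segment from $Q$ to $\Theta(Q)$ avoids $I/n$. Homotopy invariance of the Brouwer degree proves the claim.

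For this $Q$ we have $M(0,1)=mI$, and (3.3) is the lower bound for $m$. By Harnack's inequality, $M\ge C^{-1}mI$ in the ball of radius $\frac12$ about $(0,1)$. The symmetric part of $DF$ is $\operatorname{diag}(M,\operatorname{tr}M)$, so $|F-Y|\ge m/(2C)$ on the boundary of that ball. As $F$ is open, $\Omega_\phi$ contains the ball of radius $m/(2C)$ about $Y$. This is the upper bound. ∎

### 3.3. Passage to the limit

*Proof of Theorem 3.1.* Let $\phi$ be $L$-Lipschitz. Extend $\phi|_{[-j,j]^n}$ by even reflections and mollify. This gives smooth periodic $L$-Lipschitz functions $\phi_j$ that converge to $\phi$ locally uniformly. For large $j$, take the solutions $v_j$ of Lemma 3.4, and subtract the constants $v_j(0,1)$.

By (3.1), the maps $F_j$ are uniformly Hölder continuous on bounded sets. So a subsequence of $v_j$ converges in $C^1_{\rm loc}(\overline\Omega)$ to a harmonic function $v$ with

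$$
-v_t=\phi(\nabla v)\ \text{ on }\Gamma,\qquad F(0,1)=Y,\qquad M\ge0,\qquad M(0,1)=mI,\quad m>0 .
$$

Moreover, $\partial_ev\in\mathcal G_L$ for all $e$. The strong maximum principle, applied to $e^\top Me$, gives $M>0$ in $\Omega$.

*Step 1: $v(\cdot,0)$ is strictly convex.* Otherwise this convex $C^1$ function is affine on a segment $[x_0-z,x_0+z]$ with $z\neq0$, and its gradient is constant there. The harmonic function $v(x+z,t)+v(x-z,t)-2v(x,t)$ is positive in $\Omega$ and zero at $(x_0,0)$. By the boundary condition, its $t$-derivative vanishes at that point. This contradicts Hopf's lemma.

*Step 2: $v(\cdot,t)$ is superlinear for every $t\ge0$.* Fix a unit vector $e$. The functions $g_\sigma(x,t)=\partial_ev(x+\sigma e,t)$ belong to $\mathcal G_L$. By convexity they increase, as $\sigma\to\infty$, to a limit $A(t)\in(-\infty,\infty]$ that does not depend on $x$.

Suppose that $A(t_0)<\infty$ for some $t_0\ge0$. Harnack's inequality for $g_\sigma-\inf_{B_{KR}^+}g_0$, with $R>t_0$ and $\sigma\ge0$, shows that the $g_\sigma$ are locally bounded. By the Hölder estimate they converge locally uniformly on $\overline\Omega$. Thus $A\in\mathcal G_L$, and $A(t)=A_0+A_1t$ because $A$ is harmonic.

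The nonnegative function $|A_1|t$ lies in $\mathcal G_L$ and vanishes on $\Gamma$, so $A_1=0$ by Harnack's inequality. Then $A_0-g_0\in\mathcal G_L$ is nonnegative with infimum zero. Harnack's inequality with $R\to\infty$ gives $g_0\equiv A_0$, which contradicts $M>0$.

Hence $A\equiv\infty$ for every $e$, which for a convex function means superlinear growth. By Steps 1 and 2, $v(\cdot,t)-y\cdot x$ has a unique minimizer $x(y,t)$ for each $y\in\mathbb R^n$ and $t\ge0$, and this minimizer is continuous in $(y,t)$. Write $F(x(y,t),t)=(y,s(y,t))$. Then $s(y,0)=\phi(y)$, and (2.10) holds with $a=0$, $\kappa=1$ and $b=\nabla v_t$.

*Step 3: $s(y,t)\to\infty$ as $t\to\infty$.* The partial Legendre transform $v^*(y,t)=\max_x(x\cdot y-v(x,t))$ satisfies $\partial_tv^*=s$ and $v^*(y,t)\ge-v(0,t)$. If $s(y,\cdot)$ were bounded, then $-v(0,t)\le C(1+t)$.

Estimate (2.7) holds for the $v_j$ and all $t>0$, with a constant depending only on $n$. It passes to the limit and gives

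$$
-v_{tt}(0,t)=\operatorname{tr}M(0,t)\ge\frac{1}{Ct}\operatorname{osc}_{B_1}\nabla v(\cdot,0)\qquad(t\ge1).
$$

The oscillation is positive by Step 1. So $-v(0,t)/t\to\infty$, a contradiction.

As in Lemma 2.6, $F$ is now a composition of two homeomorphisms. It maps $\overline\Omega$ onto $\overline{\Omega_\phi}$, and $\det DF>0$ in $\Omega$. ∎

## 4. Application: Shape Optimization

We return to the periodic setting with $Q=I$ and write $\phi_c$ for the shape that belongs to $c\in X_+$.

### 4.1. The optimal control problem

Let $\kappa\le1/n$ and $r>n/2$. Let $j:\mathcal O_{\rm ad}\to\mathbb R$ be continuous and bounded below. For $\alpha>0$ and $0<\eta\le1$, consider

$$
\min_{c\in H^r(\mathbb T)}\ j(\phi_c)+\frac\alpha2\|c\|_{H^r}^2
\qquad\text{s.t.}\quad c\le\ell,\quad I+\nabla^2\psi_0\ge\eta I,\quad\overline{\phi_c}=0.\tag{4.1}
$$

The last constraint fixes the volume. The matrix inequality is understood in distributions. It is convex, it is posed on $\Gamma$ only, and it replaces both the norm bound and the determinant constraint of [7].

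**Corollary 4.1.** *Problem (4.1) has a solution. Every feasible control satisfies A1 and $\det D\tau_c\ge n\kappa\eta^d$ in $\Omega$. As $(\alpha,\eta)\to0$, the optimal values converge to $\inf\{j(\phi):\phi\in\mathcal O_{\rm ad},\ \bar\phi=0\}$.*

*Proof.* The control $c=0$ is feasible, and the feasible set is contained in $D_{\rm ad}$. The embedding $H^r\hookrightarrow X$ is compact. By Theorem 2.1, the feasible set is therefore weakly sequentially closed and $c\mapsto j(\phi_c)$ is weakly sequentially continuous on it. The direct method gives a solution.

For feasible $c$ we have $M=P_t*\nabla^2u_0\ge\eta I$, so (2.8) gives the determinant bound. By Lemma 2.5, the control of a smooth admissible shape with mean zero is feasible for all small $\eta$. Such shapes are dense by mollification, which proves the convergence. ∎

### 4.2. On the strategies S1–S3

Let $h=\infty$. With the constant extension of the normal, strategy S1 is $w=(0,P_t*c)$. Strategies S2 and S3 coincide on a flat boundary. They solve the Lamé system with a purely normal load, and we parametrize them by the normal displacement $c=w_d|_\Gamma$.

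Let $\mu>0$ and $\gamma=(\lambda+\mu)/\mu>0$. Up to horizontal translations, which produce no further shapes, the bounded periodic solutions are

$$
w=\big(\nabla\psi,\ \bar c-\kappa\psi_t\big)+\gamma t\,\big(\nabla\psi_t,\ \psi_{tt}\big),\qquad\kappa=1+\gamma .\tag{4.2}
$$

Indeed, this field has divergence $-2\psi_{tt}$ and Laplacian $2\gamma D\psi_{tt}$, so it solves the Lamé system. On $\Gamma$ its shear stress vanishes and its normal stress is $2(\lambda+\mu)\Delta\psi_0$, which is an arbitrary load of mean zero. The choice in [7] is $\gamma=1$. Setting $\gamma=0$ and leaving $\kappa$ free gives (2.3).

For $c\in X$, the function $\psi_t$ is uniformly continuous, so $tD\psi_t\to0$ uniformly as $t\to0$. Hence $\tau=\mathrm{id}+w$ has the trace $(\nabla u_0,c)$, and Lemma 2.4 applies. Using $\psi_{tt}=n-\operatorname{tr}M$ and $b=\nabla\psi_t$, we find

$$
D\tau=\begin{pmatrix}M+\gamma tM_t&(1+\gamma)b+\gamma tb_t\\(-\kappa b+\gamma tb_t)^\top&1-(\kappa-\gamma)(n-\operatorname{tr}M)-\gamma t\operatorname{tr}M_t\end{pmatrix}.\tag{4.3}
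$$

We say that $\phi\in C(\mathbb T)$ is *reached* if some control makes $\tau$ a homeomorphism of $\overline\Omega$ onto $\overline{\Omega_\phi}$. We say that $\phi$ has a *tip* at $y_0$ if it is Lipschitz and, for some $\sigma>0$,

$$
\phi(y)\le\phi(y_0)-\sigma\operatorname{dist}(y,y_0+\mathcal L)\qquad\text{for all }y.
$$

Conical tips are the singularities found for bodies of least Stokes drag [20].

**Lemma 4.2.** *Let $\phi$ have a tip at $y_0$, let $c$ solve (2.4), and let $\nabla u_0(x_0)=y_0$. Then*

$$
D\tau(x_0,t)\to\operatorname{diag}\big(0,\dots,0,\ 1-n(\kappa-\gamma)\big)\qquad\text{as }t\to0 .
$$

*Proof.* Let $q_0=\phi(y_0)-c\ge0$ and $q=P_t*q_0$. Then $q_0(x_0)=0$ and $q_t=\kappa(n-\operatorname{tr}M)\le\kappa n$. So $q(x_0,t)/t\le\kappa n$, and monotone convergence in the Poisson formula gives

$$
\int_{\mathbb R^n}q_0(x)\,|x-x_0|^{-n-1}\,dx<\infty .
$$

Near $x_0$ we have $q_0\ge\sigma|\nabla u_0-y_0|$, and $\nabla u_0$ grows linearly. Hence both $q_0$ and $\nabla u_0-y_0$ are integrable against $|x-x_0|^{-n-1}\min(1,|x-x_0|^{-1})$.

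Now $\kappa b=\nabla P_t*q_0$ and $M=\nabla P_t*(\nabla u_0-y_0)$. The kernels satisfy

$$
|\nabla P_t(z)|+t\,|\partial_t\nabla P_t(z)|\le C|z|^{-n-1}\min(1,t/|z|).
$$

By dominated convergence, $b$, $tb_t$, $M$ and $tM_t$ tend to zero at $(x_0,t)$. The claim follows from (4.3). ∎

In particular, the Jacobian degenerates at a tip, so such shapes are attained in (4.1) only in the limit $\eta\to0$.

**Theorem 4.3.** *Let $h=\infty$. For each of the following strategies, a shape is reached by at most one control. The set of reached shapes in $C(\mathbb T)$ is as follows.*

1. *For the harmonic extension (2.3), it is all of $C(\mathbb T)$ if $\kappa\le1/(d-1)$, and nowhere dense otherwise.*
2. *For S2 and S3, it is all of $C(\mathbb T)$ if $d=2$ and $\lambda\le0$, and nowhere dense otherwise. For $d\ge3$, no shape with a tip is reached.*
3. *For S1, it is nowhere dense.*

*Proof.* For each $\phi$ exactly one control maps $\Gamma$ into the graph, and it depends continuously on $\phi$. This is Lemma 2.4, or the identity $c=\phi$ for S1.

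The shape is not reached if the corresponding $\tau$ maps an interior point strictly below the graph. It is also not reached if $\det D\tau<0$ at an interior point, since $\det D\tau\to1$ as $t\to\infty$ and the Jacobian of a smooth homeomorphism cannot change sign. Both conditions are open in $\phi$. For the negative assertions it thus suffices to verify one of them on a dense set.

*The case $n(\kappa-\gamma)>1$.* This covers (2.3) with $\kappa>1/n$, and S2 and S3 with $d\ge3$. If $\phi$ has a tip, Lemma 4.2 gives

$$
\tau(x_0,t)=(y_0,\phi(y_0))-t\,\big(0,\ n(\kappa-\gamma)-1\big)+o(t).
$$

Since $\phi$ is Lipschitz, this point lies below the graph for small $t$. Shapes with a tip are dense: subtract $\sigma\operatorname{dist}(\cdot,y_0+\mathcal L)$ from a smooth function that has its maximum at $y_0$. Together with Theorem 2.1, this proves 1 and the case $d\ge3$ of 2.

*S2 and S3 with $d=2$ and $\gamma\le1$.* Here $M$ is scalar and $b_t=-M_x$. By (4.3), the symmetric part of $D\tau$ is

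$$
MI+\gamma t\begin{pmatrix}M_t&-M_x\\-M_x&-M_t\end{pmatrix},
$$

with eigenvalues $M\pm\gamma t|DM|$. The Poisson kernel of the half-plane satisfies $t|DP|=P$, and the direction of $DP(x,t)$ is different for different $x$. Since $M$ is the Poisson integral of a nonzero nonnegative periodic measure, we get $t|DM|<M$.

Thus the symmetric part is positive definite. Together with the strict convexity of $u_0$, this makes $\tau$ strictly monotone, and hence injective, on $\overline\Omega$. As $\tau-\mathrm{id}$ is bounded, $\tau$ is proper. So $\tau(\Omega)$ is open and closed in the complement of the graph, and it equals $\Omega_\phi$.

*S2 and S3 with $d=2$ and $\gamma>1$.* By scaling, let $\mathcal L=2\pi\mathbb Z$. For $\delta>0$ and $N\in\mathbb N$, let $c^{\delta,N}\in X_+$ be the control with mean zero and

$$
M=1+2\sum_{k\ge1}e^{-k(\delta+Nt)}\cos(kNx),\qquad\text{so that}\quad M(0,t)=\coth\frac{\delta+Nt}2 .
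$$

Fix $K$ with $\gamma K>K+1$. At the point $(0,K\delta/N)$, the matrix (4.3) is diagonal and independent of $N$. As $\delta\to0$,

$$
\delta\,D\tau\to\frac2{K+1}\operatorname{diag}\Big(1-\frac{\gamma K}{K+1},\ 1+\frac{\gamma K}{K+1}\Big),
$$

and the limit has negative determinant.

Let $c^0$ be the control of a smooth shape. Its transformation has bounded derivatives by Lemma 2.5. Given $\varepsilon\in(0,1)$, the control $(1-\varepsilon)c^0+\varepsilon c^{\delta,N}\in X_+$ therefore has a negative Jacobian at $(0,K\delta/N)$ for some small $\delta$ and all $N$. Moreover, $c^{\delta,N}\to0$ in $X$ as $N\to\infty$. By Lemma 2.4, the shapes of these controls are dense.

*S1.* Here $\det D\tau=1+\partial_t(P_t*\phi)$. Add $N^{-1/2}\cos(N\xi\cdot x)$ to a smooth $\phi$, where $\xi\ne0$ is a frequency of $\mathbb T$. For large $N$ the determinant is negative at $(0,1/N)$. ∎

For $d=2$ this agrees with the computations in [7], where S2 and S3 form a kink and S1 does not, although those computations use a circular reference boundary. For $d=3$, the normal stretch of S2 and S3 at a tip is $2-d=-1$ for all Lamé parameters. The harmonic extension with the weight $\kappa=1/2$ in (1.1) removes this defect.

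## 5. Conclusion and Outlook

For a flat reference boundary, a single linear elliptic extension parametrizes all periodic continuous graphs by a convex set of scalar controls, in every dimension and without folding. The same mechanism yields a Riemann mapping theorem for conjugate harmonic systems on Lipschitz graph domains. It also determines exactly when elastic extensions with normal loads reach all periodic graphs.

The proof of Lemma 2.2 uses the translation invariance of $\Gamma$. Curved reference boundaries, such as the spherical obstacle of [7], are therefore not covered, and neither are overhanging shapes or an opposite wall that is fixed pointwise. We do not know whether the normalization in Theorem 3.1 determines $F$ uniquely for $d\ge3$. A discretization that preserves the convexity of the potential is a further open problem.
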